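# Distance to bandedness of high-dimensional covariance matrices and minimax testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a covariance $\Sigma$ being banded measure the entries outside the band. Deleting those entries need not leave a covariance matrix, so $\Sigma$ can be much farther from the null hypothesis than they indicate. We show that the off-band energy controls the distance to the null with the sharp, dimension-free exponent $4/5$. We then find the minimax rate for testing in this distance, up to constants, for all bandwidths $k\le p/3$ with $k\le n^{15/16}$ or $k\ge C_0n$. In the first range the squared rate is $p/n$, which the test of Qiu and Chen can miss by a factor $n^{1/5}$. In the second range it passes through the phases $p^2/(nk)$, $p^{7/11}k^{4/11}n^{-8/11}$ and $p/n$. The dependence on the condition number is also determined.

## 1. Introduction

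When the dimension $p$ of the data is large relative to the sample size $n$, inference on the covariance $\Sigma$ usually rests on a structural assumption. For ordered variables a common one is that $\Sigma$ is banded, or nearly so [Bickel and Levina (2008)]. It is then important to know how well the assumption can be checked from the data.

Qiu and Chen (2012) tested bandedness through an unbiased estimator of $\|\Sigma-B_k(\Sigma)\|_F^2$, where $B_k$ deletes the entries more than $k$ places from the diagonal. Cai and Jiang (2011) and Xiao and Wu (2011) used the largest standardized off-band entry. Wang, Xu and Zheng (2022) combined several power sums of the off-band entries, and left the optimality of their tests open. For the simple hypothesis $\Sigma=I$, Cai and Ma (2013) showed that the optimal squared Frobenius separation is $p/n$ when $p/n$ is bounded.

These studies of bandedness all describe an alternative by its off-band entries. However, $B_k(\Sigma)$ need not be positive semidefinite, and so need not belong to the null hypothesis. This defect is familiar in estimation [Bien, Bunea and Xiao (2016)], and Noschese and Reichel (2022) studied the associated nearness problem for Toeplitz matrices. Its effect on testing does not seem to have been examined. We ask: *if the data pass a test for bandedness, how close must $\Sigma$ be to a banded covariance matrix?* The distance to the null is the usual measure of separation for a composite hypothesis, and the shape of a convex null is known to affect the rate in Gaussian mean problems [Blanchard, Carpentier and Gutzeit (2018)].

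In this paper we give a sharp comparison between the off-band energy and the distance to the null. It shows that the test of Qiu and Chen can be powerless at squared distances of nearly $pn^{-4/5}$. In their asymptotic framework, one additional statistic restores the rate $p/n$. When the bandwidth exceeds a multiple of the sample size, no test can do so in general, and we find the rate that takes its place. For bandwidths between $n^{15/16}$ and a multiple of $n$, our bounds do not always match.

Several tools are borrowed. The comparison uses the Fejér–Korovkin taper in the manner of the IMS localization formula [Cycon et al. (1987)]. The lower bound uses two matrices on a cycle that look alike locally, as did Bakshi, Chepurko and Jayaram (2020) in a query model. It also adapts to Wishart noise the device of dividing out the null signal, due to Schramm and Wein (2022) and Rush et al. (2022).

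Section 2 sets out the hypotheses and the statistics. Section 3 gives the comparison and the rate for wide bands. Section 4 treats bands narrower than the sample size. The study is theoretical, and the proofs are in the Appendix.

## 2. Preliminary

Write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Let $\mathcal B_k$ be the cone of positive semidefinite $p\times p$ matrices whose $(i,j)$ entries vanish for $|i-j|>k$. The null hypothesis is $\Sigma\in\mathcal B_k$, and the distance to it is
$$d_k=d_k(\Sigma)=\min_{S\in\mathcal B_k}\|\Sigma-S\|_F .$$

For $\Sigma=(\sigma_{ij})$ let $D_q=\sum_l\sigma_{l,l+q}^2$, and define
$$e_k^2=\|\Sigma-B_k(\Sigma)\|_F^2=2\sum_{q>k}D_q,\qquad e_{k,L}^2=2\sum_{k<q\le Lk}D_q .$$
Clearly $e_k\le d_k$. The power of the test of Qiu and Chen is governed by $1-r_k=e_k^2/\operatorname{tr}(\Sigma^2)$.

**Assumption 1.** $X_1,\dots,X_n$ are independent $N(0,\Sigma)$ vectors, $n\ge2$, and
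$$\Sigma\in\mathcal U_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$$
for a given $\kappa\in[2,\infty]$.

**Assumption 2.** $1\le k\le p/3$. We write $m=p/k$.

No relation between $n$ and $p$ is imposed, and $\kappa=\infty$ admits singular matrices. An unknown mean can be removed by an orthogonal transformation at the cost of one observation.

Fix $\eta\in(0,1)$. The squared minimax separation $\rho^2=\rho^2(n,p,k,\kappa)$ is the infimum of those $t$ for which some test satisfies
$$\sup_{\Sigma\in\mathcal U_\kappa\cap\mathcal B_k}P_\Sigma(\text{reject})+\sup_{\Sigma\in\mathcal U_\kappa,\ d_k^2\ge t}P_\Sigma(\text{accept})\le\eta. \tag{2.1}$$
The letters $c$ and $C$, and the sign $\asymp$, involve positive constants depending at most on $\eta$. In the propositions and lemmas they are absolute.

An unbiased estimator of $D_q$ is
$$\hat D_q=\frac1{n(n-1)}\sum_{i\ne j}\sum_lX_{il}X_{i,l+q}X_{jl}X_{j,l+q}.$$
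Substituting it for $D_q$ gives $\hat e_k^2$ and $\hat e_{k,L}^2$. The former is the statistic of Qiu and Chen in the case of a known mean.

## 3. Main results

We begin with a comparison that holds for every covariance matrix.

**Proposition 1.** *For every $\Sigma\succeq0$, $k\ge1$ and integer $L\ge2$,*
$$d_k^2\le e_k^2+4L\,e_{k,L}^2+150L^{-4}\operatorname{tr}(\Sigma^2). \tag{3.1}$$
*The last term can be omitted if $L\ge m$ or if $L^2\lambda_{\min}(\Sigma)\ge5\lambda_{\max}(\Sigma)$.*

Optimizing over $L$ gives, for $\Sigma\notin\mathcal B_k$,
$$d_k^2\le Ce_k^2\min\big\{m,\ (\lambda_{\max}/\lambda_{\min})^{1/2},\ (1-r_k)^{-1/5}\big\}. \tag{3.2}$$
In particular, $d_k^2/\operatorname{tr}(\Sigma^2)\le C(1-r_k)^{4/5}$ for all $p$ and $k$. The next result shows that none of the three terms in (3.2) can be improved.

**Proposition 2.** *Let $k\ge2$, and let $L$ be a multiple of $4$ with $8\le L\le m$. There is a $\Sigma\in\mathcal U_{20L^2}$ with*
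$$\operatorname{tr}(\Sigma^2)\asymp p,\qquad e_k^2\asymp pL^{-5},\qquad d_k^2\ge cpL^{-4}.$$

Consider the framework of Qiu and Chen, in which $n=O(p)$ and $k=o(p^{1/4})$. These matrices satisfy their condition $\operatorname{tr}(\Sigma^4)/\operatorname{tr}^2(\Sigma^2)=O(p^{-1})$. Take $L\asymp\omega_nn^{1/5}$, with $\omega_n\to\infty$ arbitrarily slowly. Then $n(1-r_k)\to0$. As they note after their Theorem 2, the test then has no power beyond its level. Yet $d_k^2\ge c\,\omega_n^{-4}pn^{-4/5}$.

Inequality (3.1) suggests a remedy. Only the sub-diagonals near the band carry the factor $L$, and their sum can be estimated more accurately than $e_k^2$. For a large constant $\tau=\tau(\eta)$, let $\mathcal T_L$ be the test that rejects when
$$\hat e_k^2>\tau\frac pn\qquad\text{or}\qquad\hat e_{k,L}^2>\tau\frac pn\sqrt{\frac Lm}. \tag{3.3}$$
Define
$$L_*=\min\{m,\ \kappa^{1/2},\ (n^2m)^{1/11}\},$$
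$$\psi=1+\sqrt{L_*^3/m}=1+\min\Big\{m,\ \frac{\kappa^{3/4}}{m^{1/2}},\ \Big(\frac{n^3}{m^4}\Big)^{1/11}\Big\}.$$
The third entry of $L_*$ balances the last two terms of (3.1) at the threshold in (3.3). We always have $\psi\le1+n^{1/5}$.

**Theorem 1.** *Under Assumptions 1 and 2, the test $\mathcal T_L$ with $L=\lceil3L_*\rceil$ satisfies (2.1) with $t=C\psi p/n$.*

The main result is that the factor $\psi$ is unavoidable for wide bands.

**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumptions 1 and 2:*

*(i) $\rho^2\ge cp/n$;*

*(ii) if $k\ge C_0n$, then $\rho^2\asymp\psi p/n$.*

For $\kappa=\infty$ and $k\ge C_0n$, the rate is as follows.

| Range of $m=p/k$ | Order of $\rho^2$ |
|---|---|
| $m\le n^{1/5}$ | $p^2/(nk)$ |
| $n^{1/5}\le m\le n^{3/4}$ | $p^{7/11}k^{4/11}n^{-8/11}$ |
| $m\ge n^{3/4}$ | $p/n$ |

For every bandwidth, Theorems 1 and 2(i) give the rate $p/n$ when $m\ge cn^{3/4}$ or $\kappa\le Cm^{2/3}$. The first condition covers the framework of Qiu and Chen. There, for $\kappa=\infty$, the second statistic in (3.3) improves the squared separation from $pn^{-4/5}$ to the optimal $p/n$.

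If separation were measured by $e_k$, the same proofs would give the rate $p/n$ throughout. The additional phases are therefore due to the requirement that the banded matrix be a covariance.

## 4. Bands narrower than the sample size

The matrices in Proposition 2 deviate from the null along directions of small variance. When $k$ is well below $n$, the covariance of several consecutive bandwidths of variables can be estimated up to a constant factor. Whitening by this estimate magnifies the deviation.

Split the coordinates into consecutive blocks $a=1,\dots,\lceil m\rceil$ of size $k$, the last possibly shorter. For an integer $\ell\ge1$, let $J_j$ consist of the coordinates in the blocks with $|a-j\ell|<\ell$, and discard the empty sets. Given positive definite matrices $P_j$ indexed by $J_j$, put
$$\Omega_{ij}=P_i^{-1/2}\Sigma_{J_iJ_j}P_j^{-1/2},\qquad\gamma^2=\sum_{|i-j|\ge2}\|\Omega_{ij}\|_F^2 .$$
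A full block separates $J_i$ from $J_j$ when $|i-j|\ge2$. Hence $\gamma=0$ under the null, for any choice of the $P_j$.

**Proposition 3.** *Suppose $0\preceq\Sigma\preceq I$ and $0\prec P_j\preceq2\Sigma_{J_jJ_j}+\ell^{-2}I$ for all $j$. For every integer $L\ge\max(\ell,2)$,*
$$d_k^2\le C\{e_k^2+\ell\,e_{k,3\ell}^2+L\ell^{-4}\gamma^2+pL^{-4}\}.$$
*The last term can be omitted if $L\ge m$.*

For $k\le n/1000$, take $\ell=\lfloor\min\{n/(1000k),m^{1/4}\}\rfloor$. Let $\hat\Sigma$ be the average of $X_iX_i^\top$ over the first $\lfloor n/2\rfloor$ observations, and put $P_j=\hat\Sigma_{J_jJ_j}+\ell^{-2}I$.

Transform each remaining observation $X$ into the stacked vector $(P_j^{-1/2}X_{J_j})_j$, whose conditional covariance is $\Omega=(\Omega_{ij})$. Estimating each squared entry as in $\hat D_q$ gives $\hat\gamma^2$. The whitened test rejects if $\mathcal T_{3\ell}$ rejects or if $\hat\gamma^2>\tau p/n$.

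**Theorem 3.** *Under Assumptions 1 and 2,*
$$\rho^2\le C\frac pn\big\{1+n^{1/5}(k/n)^{16/5}\big\}.$$
*In particular, $\rho^2\asymp p/n$ whenever $k\le n^{15/16}$, for all $p$ and $\kappa$.*

Theorem 3 also shows that the condition $k\ge C_0n$ in Theorem 2 has the right order. For $\kappa=\infty$ and $m\asymp n^{1/5}$ we have $\psi\asymp n^{1/5}$, so $\rho^2=o(\psi p/n)$ whenever $k=o(n)$. We have not determined the rate for $n^{15/16}<k<C_0n$, except where one of the two upper bounds is of order $p/n$.

## Appendix

We use the blocks of Section 4. A symmetric matrix $H$ has *range* at most $L$ if its blocks $H_{aa'}$ vanish for $|a-a'|>L$. A real sequence $(f_a)$ is identified with the matrix $\operatorname{diag}(f_aI)$.

Write $\Sigma=A+F$, where $A$ is the block tridiagonal part of $\Sigma$. Let $A_1$ be $A$ without its diagonal blocks. Since $\Sigma_{a,a+1}$ is a block of $\Sigma-\frac12\|\Sigma\|I$, we have $\|\Sigma_{a,a+1}\|\le\|\Sigma\|/2$ and $\|A_1\|\le\|\Sigma\|$.

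Define
$$\mathcal R(H)=\min\{\|R\|_F:\ R\text{ block diagonal},\ H+R\succeq0\}.$$
This functional is subadditive and vanishes when $H\succeq0$. Block diagonal matrices lie within the band, so
$$d_k^2\le e_k^2+\mathcal R\{B_k(\Sigma)\}^2. \tag{A.1}$$
We will also use
$$\|VW^\top\|_F^2=\langle V^\top V,W^\top W\rangle\le\|VV^\top\|_F\|WW^\top\|_F . \tag{A.2}$$

**Lemma 1.** *The minimizer $R$ in the definition of $\mathcal R(H)$ is positive semidefinite. If $\mathcal R(H)>0$, there is a $Q\succeq0$ with*
$$\sum_a\|Q_{aa}\|_F^2=1,\qquad(H+R)Q=0,\qquad\mathcal R(H)=-\langle Q,H\rangle .$$
*For every $H'$ of range at most $L$, both $|\langle Q,H'\rangle|$ and $\mathcal R(H')$ are at most $\sqrt{2L+1}\,\|H'\|_F$.*

*Proof.* The problem of minimizing $\frac12\|R\|_F^2$ is strictly feasible. Hence it has a Lagrange multiplier $Q'\succeq0$ whose block diagonal part is $R$ and which satisfies $(H+R)Q'=0$. Take $Q=Q'/\|R\|_F$.

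By (A.2), $\|Q_{aa'}\|_F^2\le\|Q_{aa}\|_F\|Q_{a'a'}\|_F$. Thus $\sum_{|a-a'|\le L}\|Q_{aa'}\|_F^2\le2L+1$, which bounds $|\langle Q,H'\rangle|$. Taking $H=H'$ bounds $\mathcal R(H')$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent $N(0,\Omega)$ vectors, where $\Omega=(\omega_{ll'})$. For a set $\mathcal I$ of $N$ index pairs, let*
$$\theta=\sum_{\mathcal I}\omega_{ll'}^2,\qquad\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\sum_{\mathcal I}Y_{il}Y_{il'}Y_{jl}Y_{jl'}.$$
*Then $\mathrm E\hat\theta=\theta$ and $\operatorname{Var}(\hat\theta)\le4v(\theta+v)$, where $v=2n^{-1}\min\{\sqrt N\|\Omega\|^2,\|\Omega\|_F^2\}$.*

*Proof.* Let $\mu$ and $V$ be the mean and covariance of $(Y_{1l}Y_{1l'})_{\mathcal I}$. Then $V$ is a principal submatrix of $(I+\mathsf K)(\Omega\otimes\Omega)$, where $\mathsf K$ is the commutation matrix. Hence $\|V\|_F\le nv$. Hoeffding's decomposition gives
$$\operatorname{Var}(\hat\theta)=\frac4n\mu^\top V\mu+\frac{2\|V\|_F^2}{n(n-1)},$$
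and $|\mu|^2=\theta$. ∎

We next introduce the taper. For $t\in\mathbb Z$, let $g^t_a=\sin\{\pi(a-t)/(L+1)\}$ if $1\le a-t\le L$, and $g_a^t=0$ otherwise. Put
$$H^w=\frac2{L+1}\sum_tg^tHg^t=(w_{|a-a'|}H_{aa'}).$$
Here $w_0=1$, $0\le w_j\le1$, and $w_j=0$ for $j\ge L$. Also $w_1=\cos\{\pi/(L+1)\}\ge1-5L^{-2}$. It follows that $\Sigma^w\succeq\lambda_{\min}(\Sigma)I$ and
$$A=\Sigma^w+(1-w_1)A_1-F^w. \tag{A.3}$$

**Proof of Proposition 1.** By (A.3), $B_k(\Sigma)=H_1-H_2$, where
$$H_1=\Sigma^w+(1-w_1)A_1,\qquad H_2=F^w+A-B_k(\Sigma).$$
The matrix $H_2$ has range at most $L-1$, and $\|H_2\|_F\le e_{k,L}$. Lemma 1 gives
$$\mathcal R(-H_2)\le\sqrt{2L}\,e_{k,L},\qquad\mathcal R(H_1)\le5\sqrt3L^{-2}\|\Sigma\|_F .$$
Now (3.1) follows from (A.1). If $L^2\lambda_{\min}\ge5\lambda_{\max}$, then $H_1\succeq0$. If $L\ge m$, use instead $H_1=\Sigma$ and $H_2=\Sigma-B_k(\Sigma)$. ∎

The following construction serves both Proposition 2 and Theorem 2. Let $L\ge8$ be a multiple of $4$. The edges $\{a,a+2\}$, $\{1,2\}$ and $\{L-1,L\}$ form a cycle on $\{1,\dots,L\}$. Let $N_+$ be its Laplacian, and let $N_-$ be $N_+$ with the signs of the $(1,2)$ and $(2,1)$ entries reversed.

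Let $u$ and $v$ be the unit vectors proportional to the indicators of the first and the last $L/4$ positions. With $\delta=1/(4L^2)$, $\zeta=8\delta/5$ and $\Xi=uv^\top+vu^\top$, set
$$T_0=\tfrac15(N_--\delta I),\qquad T=\tfrac15(N_+-\delta I),\qquad T_1=T+\zeta\Xi .$$

For $k\ge2$ let $b=\lfloor(k+1)/3\rfloor$, so that $k/4\le b\le k$. Form $h=\lfloor p/(Lb)\rfloor$ consecutive segments of coordinates, each made of $L$ cells of size $b$. Let $\Pi$ be the projection of $\mathbb R^b$ on its first $s$ coordinates, where $1\le s\le b$.

For $i=0,1$, let $\Sigma_i$ be the direct sum over the segments of
$$U\{T_i\otimes\Pi+I_L\otimes(I_b-\Pi)\}U^\top ,$$
together with an identity matrix on the leftover coordinates. Here $U=\operatorname{diag}(U_1,\dots,U_L)$ has orthogonal blocks, which may differ between segments.

**Lemma 3.** *The eigenvalues of $T_0$ and $T_1$ lie in $[1/(20L^2),1]$. For every choice of the $U_a$,*
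$$\Sigma_0\in\mathcal B_k,\qquad e_k^2(\Sigma_1)=2hs\zeta^2,\qquad d_k^2(\Sigma_1)\ge hsL^{-3}/3600 .$$

*Proof.* The eigenvalues of $N_+$ are $4\sin^2(\pi j/L)$, and those of $N_-$ are $4\sin^2\{\pi(j+\frac12)/L\}$. So $N_-\succeq16\delta I$, and $N_+\succeq64\delta I$ on the orthogonal complement of $\mathbf 1$.

Write $x=\alpha L^{-1/2}\mathbf 1+z$ with $z\perp\mathbf 1$. Since $\|\Xi\|=1$,
$$x^\top\Xi x\ge\alpha^2/2-2|\alpha||z|-|z|^2\ge\alpha^2/4-5|z|^2 .$$
Hence $N_++8\delta\Xi\succeq2\delta I$. Together with $\|N_\pm\|\le4$, this proves the claim on the eigenvalues.

Entries between cells at most two positions apart lie in the band, since $3b-1\le k$. Entries between cells at least five positions apart lie outside it, since $4b\ge k$. All the entries contributed by $\Xi$ are of the second kind. This gives $\Sigma_0\in\mathcal B_k$ and the value of $e_k^2(\Sigma_1)$.

Let $Q\succeq0$ be the direct sum of the matrices $U(\mathbf 1\mathbf 1^\top\otimes\Pi)U^\top$, padded with zeros. Let $Y$ retain its entries between cells at most four positions apart. For $S\in\mathcal B_k$ we have $\langle Y,S\rangle=\langle Q,S\rangle\ge0$. On the other hand,
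$$\langle Y,\Sigma_1\rangle=hs\,\mathbf 1^\top T\mathbf 1=-hsL\delta/5,\qquad\|Y\|_F^2\le9hsL .$$
The Cauchy–Schwarz inequality gives $\|S-\Sigma_1\|_F^2\ge hsL\delta^2/225$. ∎

**Proof of Proposition 2.** Take $\Sigma_1$ with $s=b$ and $U=I$. Then $hs\asymp p/L$, and all diagonal entries are at least $1/3$. Apply Lemma 3. ∎

**Proof of Proposition 3.** The functions $\xi_j(a)=(1-|a/\ell-j|)_+$ sum to one, and $\xi_j$ is supported on $J_j$. Write $F=F_1+F_2$, where
$$F_1=\sum_{|i-j|\le1}\xi_iF\xi_j,\qquad F_2=\sum_{|i-j|\ge2}\xi_i\Sigma\xi_j .$$
Then $F_1$ has range at most $3\ell-2$, and $\|F_1\|_F\le e_{k,3\ell}$.

By Lemma 1 there are block diagonal $R_j\succeq0$, supported on $J_j$, with $R_j\succeq F_{J_jJ_j}$ and $\|R_j\|_F^2\le4\ell\|F_{J_jJ_j}\|_F^2$. Each block lies in at most two of the $J_j$. So $\bar R=\sum_jR_j$ satisfies $\|\bar R\|_F^2\le16\ell e_{k,3\ell}^2$. With $\varrho=\mathcal R(A+\bar R)$, we obtain
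$$\mathcal R\{B_k(\Sigma)\}\le\varrho+4\sqrt\ell\,e_{k,3\ell}+\sqrt3\,e_k. \tag{A.4}$$

Suppose $\varrho>0$, and take $R$ and $Q$ from Lemma 1 for $H=A+\bar R$. By (A.3) and Lemma 1,
$$\varrho\le-\langle Q,A\rangle\le CL^{-2}\sqrt p+C\sqrt\ell\,e_{k,3\ell}+|\langle Q^w,F_2\rangle|. \tag{A.5}$$

It remains to bound the last term. The matrix $S=A+\bar R+R$ is block tridiagonal, and it satisfies $SQ=0$ and $\Sigma_{J_jJ_j}\preceq S_{J_jJ_j}$. Let $f=g^t\xi_j$, whose increments are at most $(1+\pi)/\ell$. If $Sx=0$, then
$$(fx)^\top S(fx)=(fx)^\top S(fx)-(f^2x)^\top Sx=-\sum_a(f_a-f_{a+1})^2x_a^\top\Sigma_{a,a+1}x_{a+1}.$$
The hypothesis on $P_j$ therefore gives
$$|P_j^{1/2}(fx)_{J_j}|^2\le C\ell^{-2}\sum_{|a-j\ell|\le\ell}|x_a|^2 .$$

Write $Q=VV^\top$, so that $SV=0$, and put $W_{tj}=P_j^{1/2}(g^t\xi_jV)_{J_j}$. The last display says that
$$W_{tj}^\top W_{tj}\preceq C\ell^{-2}\sum_{|a-j\ell|\le\ell}V_a^\top V_a .$$
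Consequently $\|W_{tj}^\top W_{tj}\|_F\le C\ell^{-2}q_j$, where $q_j=\sum_{|a-j\ell|\le\ell}\|Q_{aa}\|_F$. Note that $\sum_jq_j^2\le9\ell$.

For each $i$, at most $3L$ shifts $t$ have $W_{ti}\ne0$. By (A.2),
$$|\langle Q^w,\xi_i\Sigma\xi_j\rangle|=\frac2{L+1}\Big|\sum_t\langle W_{ti}W_{tj}^\top,\Omega_{ij}\rangle\Big|\le C\ell^{-2}\sqrt{q_iq_j}\,\|\Omega_{ij}\|_F .$$
The left side vanishes unless $|i-j|\le3L/\ell$, and the sum of $q_iq_j$ over such pairs is at most $CL$. Hence $|\langle Q^w,F_2\rangle|\le C\ell^{-2}\sqrt L\,\gamma$.

Combining this with (A.1), (A.4) and (A.5) proves the inequality. If $L\ge m$, use $A=\Sigma-F$ in place of (A.3) and take $f=\xi_j$. The term $L^{-2}\sqrt p$ then does not arise. ∎

We turn to the lower bound. Let $\mathcal H$ be the Hellinger distance, normalized so that $\mathrm{TV}\le\mathcal H\le\sqrt{\chi^2}$. Let $\nu$ be the law of $L$ independent $n\times n$ standard Wishart matrices with $K$ degrees of freedom. Let $\mu_i$ be the law of $(y_ay_a^\top)_{a\le L}$, where $y_a\in\mathbb R^n$ and $(y_a)_{a\le L}\sim N(0,T_i\otimes I_n)$.

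We need two classical facts. Let $\mathbb D$ be the set of complex symmetric $n\times n$ matrices with $\|Z\|<1$, and suppose $\beta=K/2-n-1>0$.

**(F1)** Give $\mathbb D$ the probability density proportional to $\det(I-Z\bar Z)^\beta$. The square integrable holomorphic functions then have reproducing kernel $\det(I-Z\bar W)^{-K/2}$. The unordered eigenvalues of $Z\bar Z$ have density proportional to $\prod_i(1-t_i)^\beta\prod_{i<j}|t_i-t_j|$ on $[0,1]^n$. See Hua (1963) and Faraut and Korányi (1990).

**(F2)** Suppose a probability density on a convex set is $e^{-V}$, with $V(x)-\beta|x|^2$ convex. Then $\operatorname{Var}f\le(2\beta)^{-1}\mathrm E|\nabla f|^2$. If $f$ is real and $1$-Lipschitz, then $P(|f-\mathrm Ef|>t)\le2e^{-\beta t^2}$. See Bobkov and Ledoux (2000).

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, if $K\ge C_1n$ and $L\le n$, then*
$$\mathcal H(\mu_1*\nu,\mu_0*\nu)\le CL^{-5}n/K .$$

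*Proof.* Let $Z=(Z_1,\dots,Z_L)$ have independent components with the law in (F1). Put $S_a=Z_a(I+Z_a)^{-1}$ and $S=\operatorname{diag}(S_a)$. Then $\operatorname{Re}S\prec I/2$, and every purely imaginary symmetric $S_a$ occurs for some $Z_a\in\mathbb D$. Vectors and matrices of order $L$ are tacitly tensored with $I_n$. Define
$$\Phi(Z)=\frac{\det(I-T_1S)^{-1/2}}{\det(I-T_0S)^{-1/2}},\qquad\Phi(0)=1.$$
This is the ratio of the transforms $\int\exp\{\frac12\sum_a\operatorname{tr}(S_aG_a)\}\,d\mu_i(G)$ for $i=1$ and $i=0$. It is holomorphic on $\mathbb D^L$, since $\operatorname{Re}(T_i^{-1}-S)\succeq I/2$.

*Step 1: dividing out $\mu_0$.* We claim that
$$\mathcal H^2(\mu_1*\nu,\mu_0*\nu)\le\mathrm E|\Phi(Z)-1|^2. \tag{A.6}$$
We may assume the right side is finite. Let
$$f_Z(G)=\prod_a\det(I-S_a)^{K/2}e^{\operatorname{tr}(S_aG_a)/2}.$$
If $S'$ corresponds to $W\in\mathbb D^L$, then
$$I-S_a-\bar S_a'=(I-S_a)(I-Z_a\bar W_a)(I-\bar S'_a).$$
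The Wishart transform therefore gives $\int f_Z\overline{f_W}\,d\nu=\prod_a\det(I-Z_a\bar W_a)^{-K/2}$.

By (F1), the map $g\mapsto\int gf_Z\,d\nu$ is an isometry from the closed span of the $\overline{f_W}$ in $L^2(\nu)$ onto the square integrable holomorphic functions of $Z$. It sends $1$ to $1$. Let $g$ be the preimage of $\Phi$.

The finite measures $\mu_0*(g\nu)$ and $\mu_1*\nu$ have the same Fourier transform, so they are equal. Thus the density of $\mu_1*\nu$ with respect to $\mu_0*\nu$ is $\mathrm E\{g(G)\mid G+G'\}$, where $G\sim\nu$ and $G'\sim\mu_0$ are independent. Jensen's inequality bounds the $\chi^2$ divergence by $\int|g-1|^2d\nu$, which proves (A.6).

*Step 2: large $Z$.* Let $t_*=\max_a\|Z_a\|^2$ and $\mathcal G=\{t_*\le1/25\}$. We have
$$\|S(I-T_1S)^{-1}\|=\|S+S(T_1^{-1}-S)^{-1}S\|\le\|S\|+2\|S\|^2,$$
and $1+\|S\|\le2/(1-t_*)$. The matrix $(T_1-T_0)\otimes I_n$ has norm at most $1$ and rank at most $4n$. Hence
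$$|\Phi|^2=\big|\det\{I+(T_1-T_0)S(I-T_1S)^{-1}\}\big|\le8^{4n}(1-t_*)^{-8n}.$$

Let $\epsilon=1/50$. Jensen's inequality gives
$$\int_0^\epsilon\prod_{j\ge2}|t-t_j|\,dt\ge\epsilon\Big(\frac\epsilon{2e}\Big)^{n-1}\ge(\epsilon/6)^n .$$
By (F1), the conditional density of one eigenvalue given the others is therefore at most $(6/\epsilon)^n\{(1-t)/(1-\epsilon)\}^\beta$. Summing over the $nL$ eigenvalues, for $C_1$ large,
$$\mathrm E(|\Phi-1|^2;\mathcal G^c)\le nL\,C^n\frac{(1-2\epsilon)^{\beta-8n}}{(1-\epsilon)^\beta}\le Ce^{-cK}\le CL^{-10}\frac{n^2}{K^2}. \tag{A.7}$$

*Step 3: the gradient on $\mathcal G$.* Gradients are taken in $Z$, with respect to the Frobenius norm. On $\mathcal G$ we have $\|S\|\le1/4$, and the map $Z\mapsto S$ is $2$-Lipschitz. Define the $2n\times2n$ matrix
$$\Gamma=[v,u]^\top S(I-TS)^{-1}[u,v],$$
which has norm at most $1/3$. Since $\det(I-T_1S)=\det(I-TS)\det(I-\zeta\Gamma)$, the function $\Lambda=\log\Phi$ equals $\Lambda_1+\Lambda_2$, where
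$$\Lambda_1=\sum_{j\ge1}\Big[\frac{\operatorname{tr}\{(TS)^j\}-\operatorname{tr}\{(T_0S)^j\}}{2j}+\frac\zeta2\operatorname{tr}\{\Xi S(TS)^{j-1}\}\Big],\qquad\Lambda_2=\sum_{j\ge2}\frac{\zeta^j}{2j}\operatorname{tr}(\Gamma^j).$$

Expand the traces in $\Lambda_1$ over walks. A closed walk of fewer than $L$ steps on the cycle uses the edge $\{1,2\}$ an even number of times, so it has the same weight under $T$ and $T_0$. A walk between the supports of $u$ and $v$ needs more than $L/4$ steps. Hence the terms of $\Lambda_1$ with $j\le L/4$ vanish. Each remaining trace has gradient at most $2j4^{2-j}\|S\|_F$, and summing gives $|\nabla\Lambda_1|\le CL^{-11/2}\|S\|_F$.

For $y\in\{u,v\}$, put $V_y=(I-TS)^{-1}y$, so that $\|V_y\|\le4/3$. The absolute row sums of $T$ are at most $1$, and the entries of $y$ are at most $2L^{-1/2}$. The Neumann series then shows that each $n\times n$ block of $V_y$ has norm at most $\frac83L^{-1/2}$.

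The blocks of the differential $d\Gamma$ are $V_x^\top(dS)V_y$ with $x,y\in\{u,v\}$. As $dS$ is block diagonal, $\|d\Gamma\|_F\le CL^{-1/2}\|dS\|_F$. Since $\zeta^2\le L^{-4}$, we conclude that
$$|\nabla\Lambda|\le CL^{-11/2}\|S\|_F+CL^{-9/2}\|\Gamma\|_F\quad\text{on }\mathcal G. \tag{A.8}$$

*Step 4: concentration.* Let $\mathrm E'$ denote expectation given $\mathcal G$. The set $\mathcal G$ is convex. Moreover,
$$-\log\det(I-Z_a\bar Z_a)-\|Z_a\|_F^2=\sum_{j\ge2}\operatorname{tr}\{(Z_a\bar Z_a)^j\}/j$$
is convex, being a sum of powers of Schatten norms. So (F2) applies to real and imaginary parts, with $\beta\ge K/4$. The conditional law is also invariant under $Z\mapsto e^{i\theta}Z$, so every holomorphic function has mean equal to its value at $0$.

The entries of $S$ and $\Gamma$ vanish at $0$ and have Lipschitz constants $2$ and $CL^{-1/2}$, respectively. Therefore
$$\mathrm E'\|S\|_F^2\le CLn^2/K,\qquad\mathrm E'\|\Gamma\|_F^2\le Cn^2/(LK).$$
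A second use of (F2), with (A.8), gives $\mathrm E'|\Lambda|^2\le CL^{-10}n^2/K^2$.

By (A.8), $\Lambda$ is also $CL^{-9/2}\sqrt n$-Lipschitz on $\mathcal G$. It is thus sub-Gaussian with variance parameter $\sigma^2=CL^{-9}n/K\le C$, and $\mathrm E'(|\Lambda|^4e^{2|\Lambda|})\le C\sigma^4$. Using $|e^\Lambda-1|\le|\Lambda|+|\Lambda|^2e^{|\Lambda|}$, we get
$$\mathrm E'|\Phi-1|^2\le CL^{-10}n^2/K^2 .$$
Together with (A.6) and (A.7), this proves the lemma. ∎

**Proof of Theorem 1.** The two statistics in (3.3) involve at most $p^2$ and $2pLk$ entries. So for each of them, the quantity $v$ in Lemma 2 is at most $3/\tau$ times the threshold. By Chebyshev's inequality the size is at most $C/\tau^2$. Likewise, the probability of acceptance is at most $C/\tau$ if either $e_k^2$ or $e_{k,L}^2$ is at least twice its threshold. Choose $\tau$ so that both bounds are at most $\eta/8$.

If both quantities are below twice their thresholds, then $e_k^2+4Le_{k,L}^2\le C\psi p/n$. The last term of (3.1) can be omitted when $L_*$ equals $m$ or $\kappa^{1/2}$. Otherwise $L_*^{11}=n^2m$, and that term is at most $CpL_*^{-4}=C(\psi-1)p/n$. In all cases $d_k^2\le C\psi p/n$. ∎

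**Proof of Theorem 2.** In each part it suffices to give priors on the null and on the alternative whose mixtures are at total variation distance less than $1-\eta$.

(i) Let $q=\lfloor p/3\rfloor$ and $t=c_1/n$, with $c_1\le1/16$. The null is $\frac23I$. For the alternative, add $\frac23\sqrt t\,O$ in the upper right $q\times q$ corner and its transpose in the lower left, where $O$ is a uniform signed permutation matrix. These matrices lie in $\mathcal U_2$ and have $d_k^2\ge e_k^2=8qt/9$.

The usual Gaussian integral gives $1+\chi^2=\mathrm E\det(I-tO)^{-n}$. After averaging over the signs, each cycle of length $j$ contributes the factor
$$\alpha_j=\tfrac12\{(1-t^j)^{-n}+(1+t^j)^{-n}\}\in[1,\,1+Cn^2t^{2j}].$$
By the cycle index formula, $1+\chi^2$ is the coefficient of $z^q$ in $(1-z)^{-1}\exp\{\sum_j(\alpha_j-1)z^j/j\}$. This is at most $\exp\{\sum_j(\alpha_j-1)/j\}\le e^{Cc_1^2}$. A small $c_1$ proves (i).

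(ii) Take $C_0=8C_1$. By Theorem 1 and part (i), we need only prove the lower bound when $\psi$ exceeds a large constant. Then $L_*\ge\psi-1$ is large. Also $m\le L_*^3$, and so $L_*\le n^{1/4}$.

Choose a multiple $L$ of $4$ in $[L_*/10,L_*/5]$. Then $20L^2\le\kappa$ and $m/(2L)\le h\le4m/L$. In the construction of Lemma 3, take the $U_a$ independent and Haar distributed, and
$$s=\Big\lfloor\frac{c_1bL^5}{n\sqrt h}\Big\rfloor ,$$
where $c_1\le1/2$ will depend only on $\eta$. Since $(5L)^{11}\le n^2m$, we have $s\le b/2$. The quantity inside the floor is at least $cc_1(\psi-1)$, so $s\ge1$ when $\psi$ is large enough. Moreover $K=b-s\ge k/8\ge C_1n$.

Under either mixture, the data are invariant under separate right rotations of the $n\times b$ data matrices of the cells. Their conditional law given the $n\times n$ Gram matrices of the cells is therefore the same under both mixtures. The Gram matrices of different segments are independent, and within a segment they have law $\mu_i^{*s}*\nu$.

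Replace the $s$ factors $\mu_0$ by $\mu_1$ one at a time. Convolution does not increase $\mathcal H$, and $\mathcal H^2$ is subadditive over products. By Lemma 4, the two mixtures are at Hellinger distance at most
$$\sqrt h\,s\,CL^{-5}n/K\le2Cc_1 ,$$
which is less than $1-\eta$ for small $c_1$. Finally, Lemma 3 gives
$$d_k^2(\Sigma_1)\ge chsL^{-3}\ge c\,\frac{\sqrt h\,bL^2}{n}\ge c\,\frac pn\sqrt{\frac{L^3}m}\ge c\,\psi\frac pn .\qquad∎$$

**Proof of Theorem 3.** Theorem 1 suffices if $n$ is bounded, if $m\ge n^{3/4}$, or if $k>n/1000$. In the remaining case we use the whitened test.

The singular values of an $N\times q$ standard Gaussian matrix, $q\le N$, lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. There are at most $n^{3/4}+3$ sets $J_j$, each of size at most $n/500$. Hence, outside an event of probability $Ce^{-cn}$,
$$\tfrac12\Sigma_{J_jJ_j}\preceq\hat\Sigma_{J_jJ_j}\preceq2\Sigma_{J_jJ_j}\quad\text{for all }j .$$

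Condition on a first half of the sample with this property. Then Proposition 3 applies and $\Omega_{jj}\preceq2I$. By (A.2) and $\sum_j|J_j|\le2p$, we have $\|\Omega\|_F^2\le24p+\gamma^2$. So Lemma 2 holds for $\hat\gamma^2$ with $v\le C(p+\gamma^2)/n$.

The event $\hat\gamma^2>\tau p/n$ therefore has probability at most $C/\tau^2$ under the null. It has probability at least $1-C/\tau-C/n$ when $\gamma^2\ge2\tau p/n$. The errors of $\mathcal T_{3\ell}$ are bounded as in the proof of Theorem 1. For large $\tau$ and $n$, these errors sum to at most $\eta$.

It remains to bound $d_k$ when $e_k^2$, $e_{k,3\ell}^2$ and $\gamma^2$ are all below twice their thresholds. Since $\ell^3\le m$, Proposition 3 gives
$$d_k^2\le C\frac pn(1+L\ell^{-4})+CpL^{-4},$$
without the last term if $L\ge m$. If $m^{1/4}\le n/(1000k)$, the choice $L=\lceil m\rceil$ gives $d_k^2\le Cp/n$. Otherwise $\ell\asymp n/k$, and the choice $L=\lceil(n\ell^4)^{1/5}\rceil$ gives
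$$d_k^2\le C\frac pn(1+n^{1/5}\ell^{-16/5}).$$
This is the stated bound. For $k\le n^{15/16}$ it matches Theorem 2(i). ∎
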